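# Provable Limits of Nominal Metric Temporal Logic Formulas for Stochastic Controller Synthesis: A Case Study on a Line Flow Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to control a stochastic system under a *metric temporal logic* (MTL) specification is to impose a stronger MTL formula on its noise-free nominal trajectory. We ask how conservative this reduction must be when the new formula need not be a tightened copy of the specification. The *order* $s$ of a formula is the larger of its nesting depth and its number of distinct time intervals. Its *loss* is the largest factor by which the noise can be amplified while some rejected input still meets the risk bound $\epsilon\le 1/16$.

For open-loop control of a stable scalar system with one line flow constraint and horizon $T$, we prove that the least loss of a sound formula is $\Theta\big(\sqrt{\ln(T/\epsilon)/(s+\ln(1/\epsilon))}\big)$. This holds for $s\le c\ln T/\ln\ln T$, among formulas whose predicates change with time at most $\sqrt T$ times at each fixed state and input. We also construct formulas of order $3d+1$ and loss $O(\sqrt{1+(\ln T)/d})$ for affine safety constraints on exponentially stable switched linear systems, assuming a fixed schedule and noise that excites every constraint. Order $O(\ln T)$ thus gives bounded loss, which no time-varying margin achieves on the scalar system at fixed risk.

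## I. Introduction

A *nominal trajectory* is the trajectory that a stochastic control system would follow without noise. Xu and Zhang [1] synthesize inputs for switched stochastic systems by requiring the nominal trajectory to satisfy a *robust modified formula*, in which each predicate is tightened by a time-varying margin. The result is again an MTL formula, so deterministic synthesis tools apply to it. Their simulations satisfy the specification more often than their bound guarantees.

One way to improve this approach is to compute smaller margins. A second is to change the structure of the formula. A margin divides the risk over time before the input is known. A nested formula can let the nominal trajectory approach a constraint at any time, provided that it does so rarely. In this paper, we bound what both improvements together can achieve.

- **Lower bound (Theorem 1).** On a stable scalar system, every sound formula of order $s\le c\ln T/\ln\ln T$ with at most $\sqrt T$ breakpoints in its time dependence has loss at least $c\sqrt{\ln(T/\epsilon)/(s+\ln(1/\epsilon))}$. The length of the formula and the shape of its predicates are unrestricted.
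- **Construction (Theorem 2).** For stable switched linear systems with uniformly excited safety constraints, an explicit formula of order $3d+1$ has loss $O(\sqrt{1+(\ln T)/d})$. Together with a constant margin, this matches the lower bound.
- **Approximate counting (Proposition 2).** Every formula of order $s$ with time-invariant predicates confuses some train of at most $2^{O(s)}$ pulses with some train of at least $T/(2s)^{O(s)}$ pulses. This is the source of the lower bound.

We apply the results to a line flow constraint in two scenarios. At a fixed risk, nesting reduces the loss from $\Theta(\sqrt{\ln T})$ to a constant. At a polynomially small risk, a simple margin is asymptotically optimal, including its leading constant, among formulas of order $o(\ln T/\ln\ln T)$ with $T^{o(1)}$ breakpoints.

## II. Related Works

The margins of [1] have been improved considerably. Probabilistic tubes for contracting systems have squared radii that are logarithmic in the horizon and the inverse risk [2], [3], and tubes are used to erode temporal logic predicates in [4]. The tightness discussion in [2] concerns the radius of a tube. Our lower bound also covers formulas that are not tubes, and at fixed risk our construction outperforms every tube on the test system. Risk allocation [5], [6] distributes a probability budget over predicates and times. An optimized budget needs real decision variables and a sum constraint, which lie outside MTL. Theorem 2 approximates this mechanism inside the logic.

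MTL with integer constants cannot count events in a unit interval [7], whereas MTL with rational constants and past operators is expressively complete for first-order logic [8]. We need a quantitative statement about *approximate* counting with freely chosen constants. Our proof uses the Ehrenfeucht–Fraïssé method for the until operator [9], [10], and a variant of a lemma of Goemans reported in [11]. Lower bounds for deterministic approximate counting are known in the different model of data streams [12]. Our construction uses the three-case formula of Bouyer, Chevalier and Markey [13] (see also [8, Example 1]), and its recursion is modeled on the Horton–Strahler number of a tree. We know of no earlier trade-off between the complexity of a nominal formula and its conservativeness.

## III. Preliminaries

### A. Switched Stochastic Control Systems

Throughout, $T\ge16$ is an integer and $0<\epsilon\le1/16$. We consider

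$$dx=(A_{q(t)}x+B_{q(t)}u)\,dt+\Sigma_{q(t)}\,dw,\qquad x\in\mathbb R^n,\quad 0\le t\le T. \tag{1}$$

The initial state and the switching schedule $q(\cdot)$ are given, and the input $u$ is deterministic and piecewise continuous. The nominal trajectory $x^*$ solves (1) without noise. The error $e=x-x^*$ is a centered Gaussian process that does not depend on $u$. As in [1], the specification has the form

$$\varphi=\bigwedge_{\nu=1}^m\Box_{[\tau_\nu,T]}\big(a_\nu^\top x+c_\nu^\top u<b_\nu\big),\qquad \|a_\nu\|=1. \tag{2}$$

The *slack* of constraint $\nu$ is $y_\nu=b_\nu-a_\nu^\top x^*-c_\nu^\top u$. Let $\Phi$ be the transition matrix of (1).

**Assumption 1.** There are $C_0,\mu_0,\underline\sigma>0$ such that $\|A_q\|,\|\Sigma_q\|\le C_0$ and $\|\Phi(t,r)\|\le C_0e^{-\mu_0(t-r)}$ for $r\le t$. For every $\nu$ we have $\tau_\nu\ge1$ and
$$\int_{t-1}^t\|\Sigma_{q(r)}^\top\Phi(t,r)^\top a_\nu\|^2\,dr\ge\underline\sigma^2\qquad(\tau_\nu\le t\le T).$$

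The lower bound uses the *test system*

$$dx=-x\,dt+\sqrt2\,dw,\qquad x(0)=0,\qquad \varphi=\Box_{[1,T]}(x+u<0). \tag{3}$$

Here $x^*\equiv0$, the variance of $x(t)$ is $\sigma(t)^2=1-e^{-2t}$, and Assumption 1 holds.

### B. Metric Temporal Logic (MTL)

Formulas are generated by
$$\psi::=\top\mid\pi\mid\neg\psi\mid\psi_1\wedge\psi_2\mid\psi_1\,\mathcal U_{[a,b]}\,\psi_2,$$
where $0\le a\le b$ are real and a predicate $\pi$ is any Boolean function of $(t,x,u)$. The until formula holds at $t$ if $\psi_2$ holds at some $t_1\in[t+a,t+b]$ and $\psi_1$ holds on $[t,t_1)$. The operators $\vee,\Diamond,\Box$ are derived as usual. Signals are extended by zero outside $[0,T]$.

**Definition 1 (Order and Breakpoints).** A formula has *order* at most $s$ if its temporal operators are nested at most $s$ deep and use at most $s$ distinct intervals. It has at most $N$ *breakpoints* if, for each fixed $(x,u)$, all its predicates are locally constant in $t$ outside a set of at most $N$ times. We take $s,N\ge1$.

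The order is at most the number of distinct subformulas, so our lower bounds also apply to that measure of size. A monotone margin contributes at most one breakpoint per inequality.

**Definition 2 (Soundness and Loss).** A formula $\psi$ *accepts* $u$ if $(x^*,u)$ satisfies $\psi$ at time $0$, and *rejects* $u$ otherwise. Let $\rho_\kappa(u)$ be the probability that $\varphi$ is violated when every $\Sigma_q$ is multiplied by $\kappa$. The formula is *sound* if $\rho_1(u)\le\epsilon$ for every accepted $u$. Its *loss* is
$$\kappa(\psi)=\sup\big(\{1\}\cup\{\kappa\ge1:\ \rho_\kappa(u)\le\epsilon\text{ for some rejected }u\}\big).$$

Thus, for every cost function and every $\kappa>\kappa(\psi)$, synthesis with $\psi$ does at least as well as exact chance-constrained synthesis with $\kappa$ times the noise.

### C. Gaussian Estimates

Let $Q$ be the standard normal tail function. We use the standard relation $\ln Q(z)\sim-z^2/2$ as $z\to\infty$, and

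$$Q(z)\ge\tfrac14e^{-z^2}\qquad(z\ge0), \tag{4}$$

which follows by integrating $e^{-(z+r)^2/2}\ge e^{-z^2}e^{-r^2}$ over $r\ge0$.

**Proposition 1.**

(a) Let $X_1,\dots,X_k$ be centered and jointly Gaussian, each with conditional variance at least $\sigma^2>0$ given its predecessors. If $P\{\exists i:X_i\ge y_i\}\le\epsilon$, then every $y_i$ is positive and $\sum_iQ(y_i/\sigma)\le2\epsilon$.

(b) Under Assumption 1, there is $\bar\sigma=\bar\sigma(n,C_0,\mu_0)$ such that, for $y\ge0$ and $0\le i\le T-1$,
$$P\Big\{\sup_{[i,i+1]}\|e\|\ge y\Big\}\le2e^{-y^2/\bar\sigma^2}.$$

(c) For (3), all $t\ge1$, $y\ge0$ and integers $j\ge1$,
$$P\{\exists r\in[t,t+1]:x(r)\ge y\sigma(r)\}\le j\exp(-e^{-3/j}y^2/2).$$

*Proof.* (a) If some $y_i\le0$, the probability is at least $1/2$. For positive $y_i$, the Gaussian measure of $(-y_i,y_i)$ is largest when the mean is zero and the variance is smallest. Successive conditioning gives
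$$P\{\forall i:|X_i|<y_i\}\le\prod_i\big(1-2Q(y_i/\sigma)\big)\le\exp\Big(-2\sum_iQ(y_i/\sigma)\Big).$$
By symmetry, the left side is at least $1-2\epsilon\ge e^{-4\epsilon}$.

(b) By Doob's inequality, a centered continuous Gaussian martingale with terminal variance $v$ reaches $y$ with probability at most $e^{-y^2/(2v)}$. On $[i,i+1]$, the process $\Phi(i,t)e(t)$ is such a martingale, with covariance bounded in terms of $n,C_0,\mu_0$. Applying the inequality to its coordinates gives a bound $2ne^{-y^2/C}$. Since probabilities are at most $1$, this bound remains valid when raised to the power $1/\log_2(2n)$.

(c) The martingale $e^rx(r)$ has variance $e^{2r}-1$. For $r\ge1$, this variance grows by a factor of at most $e^{3/j}$ in time $1/j$. Apply the same inequality on each of $j$ equal subintervals. ∎

## IV. Counting with MTL Formulas

### A. Indistinguishable Pulse Trains

Fix a background value $\zeta_0$ and a pulse shape $\chi$ on $[0,1)$, both with values in the state-input space. For $P\subseteq\{1,\dots,T-1\}$, the *pulse train* $\zeta_P$ equals $\chi(t-p)$ on $[p,p+1)$ for $p\in P$. It equals $\zeta_0$ elsewhere on $[0,T]$, and zero outside $[0,T]$.

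**Proposition 2.** Let $\psi$ have order at most $s$. Let $Z\supseteq\{0,T\}$ be a finite set outside which every predicate of $\psi$ is locally constant in $t$, at each of the values $0$, $\zeta_0$ and $\chi(\theta)$, $0\le\theta<1$. If $T\ge|Z|(16s)^{36s}$, there are sets $P_-,P_+$ with
$$|P_-|\le2^{16s},\qquad |P_+|\ge\frac{T}{|Z|(16s)^{36s}},$$
such that $\psi$ has the same truth value at time $0$ on $\zeta_{P_-}$ and $\zeta_{P_+}$.

*Proof.* See Appendix. ∎

The formula can measure distances at only $O(s)$ scales. We place pulses at the leaves of a tree whose levels occupy the gaps between these scales. In each list of siblings, the subtrees shrink toward both ends. This hides the number of large subtrees in the middle while keeping $P_-$ small.

### B. Two Events in One Window

For an integer $k\ge1$ and $\ell>0$, let $I=[0,(k-1)\ell]$, $J=[\ell,k\ell]$ and $S=[k\ell,k\ell]$. Following the case distinction of [13], define

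$$\begin{aligned}\mathrm{Pair}_{k,\ell}(\phi_1,\phi_2)={}&\Diamond_I(\phi_1\wedge\Diamond_J\phi_2)\ \vee\ (\Diamond_I\phi_1\wedge\Diamond_I\Diamond_S\phi_2)\\&\vee\ \Diamond_I(\Diamond_I\phi_1\wedge\Diamond_S\phi_2).\end{aligned} \tag{5}$$

**Proposition 3.**

(a) If (5) holds at $t$, then $\phi_1,\phi_2$ hold at times $t_1,t_2$ with $t\le t_1$ and $t_1+\ell\le t_2\le t+(2k-1)\ell$.

(b) If $\phi_1$ holds at $t+i\ell$ and $\phi_2$ holds at $t+i'\ell$, for integers $0\le i<i'<2k$, then (5) holds at $t$.

*Proof.* Part (a) follows by adding the interval endpoints in each disjunct. In (b), the first disjunct holds if $i'<k$, and the second if $i<k\le i'$. If $k\le i$, the third holds with outer witness $t+(i'-k)\ell$. ∎

## V. Limits of Stochastic Controller Synthesis

**Theorem 1.** There is an absolute constant $c>0$ with the following properties. Let $\psi$ be sound for (3), with order at most $s$ and at most $N$ breakpoints.

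(a) If $s\le c\ln T/\ln\ln T$ and $N\le\sqrt T$, then
$$\kappa(\psi)\ge c\sqrt{\frac{\ln(T/\epsilon)}{s+\ln(1/\epsilon)}}.$$

(b) Let $T\to\infty$ with $s=o(\ln T/\ln\ln T)$, $N=T^{o(1)}$ and $\epsilon=T^{-\omega+o(1)}$ for a constant $\omega\ge0$. Then $\psi$ rejects an input $u$ such that, for every fixed $\kappa\ge1$,
$$\rho_\kappa(u)\le T^{-(1+\omega)/\kappa^2+o(1)}.$$
In particular, $\rho_1(u)\le\epsilon\,T^{-1+o(1)}$. If $\omega>0$, then $\kappa(\psi)\ge\sqrt{1+1/\omega}-o(1)$.

*Proof.* See Appendix. ∎

We next construct formulas for the general system (1). Fix an integer $d\ge1$, and set
$$\beta=\Big\lceil\frac{\log_2T}{d}\Big\rceil,\qquad k=2^{\beta-1},\qquad \mathcal G=\{0\}\cup\{2^{-i/d}:i=0,\dots,d^2\}.$$
We treat each constraint separately and drop the index $\nu$. With $y_+=\max(y,0)$, its *weight* at time $t$ is

$$v(t)=5\Big(\frac{2m}{\epsilon}\Big)^{1/\beta}\exp\Big(-\frac{y_+(t)^2}{\beta\bar\sigma^2}\Big)\quad(\tau\le t\le T), \tag{6}$$

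and $v(t)=0$ otherwise. For $g\in\mathcal G\setminus\{0\}$, let $\pi_g$ be the predicate $v(t)\ge g$. It says that $t\in[\tau,T]$ and that the constraint fails when tightened by the constant margin
$$\bar\sigma\sqrt{\ln(2m/\epsilon)+\beta\ln(5/g)}.$$
Put $\vartheta_{j,0}=\top$ for all $j$. For $g>0$ and $1\le j\le d$, put

$$\vartheta_{0,g}=\Diamond_{[0,1]}\pi_g,\qquad \vartheta_{j,g}=\bigvee_{\substack{g_1,g_2\in\mathcal G\\ g_1+g_2\ge g}}\mathrm{Pair}_{k,(2k)^{j-1}}(\vartheta_{j-1,g_1},\vartheta_{j-1,g_2}). \tag{7}$$

Let $\psi_d$ be the conjunction of $\neg\vartheta_{d,1}$ over the $m$ constraints. At each of $d$ time scales, this formula adds the weights of the two heaviest subwindows of a window.

**Theorem 2.** Under Assumption 1, $\psi_d$ is sound for (1) and (2). It has order at most $3d+1$, at most $m+1$ breakpoints and $O(md^5)$ distinct subformulas. Moreover,
$$\kappa(\psi_d)\le\frac{\bar\sigma}{\underline\sigma}\sqrt{(9+\log_2m)\Big\lceil\frac{\log_2T}{d}\Big\rceil}.$$

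*Proof.* See Appendix. ∎

Given the constants of Assumption 1, this bound depends neither on $\epsilon$ nor on the number of switches.

## VI. Case Study on a Line Flow Constraint

Predicates in both state and input are used in [1] to express line flow limits. System (3) is a normalized example: $x$ is the flow fluctuation caused by wind, and $u$ is the dispatched flow minus the line rating. The comparisons below are analytical.

### A. Scenario I: Increasing the Order

Let $\kappa^*(s)$ be the infimum of the loss over all sound formulas for (3) with order at most $s$ and at most $\sqrt T$ breakpoints.

**Corollary 1.** For $1\le s\le c\ln T/\ln\ln T$, with absolute implied constants,
$$\kappa^*(s)=\Theta\left(\sqrt{\frac{\ln(T/\epsilon)}{s+\ln(1/\epsilon)}}\right).$$

*Proof.* The lower bound is Theorem 1(a). If $s>2\ln(1/\epsilon)$, then $s\ge6$, and we apply Theorem 2 with $d=\lfloor(s-1)/3\rfloor\ge s/6$.

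Otherwise, use the constant margin $\delta=\bar\sigma\sqrt{\ln(2T/\epsilon)}$, which is sound by Proposition 1(b). A rejected input has slack at most $\delta$ at some $t\ge1$, so $\rho_\kappa(u)\ge Q(\delta/(\kappa\sigma(1)))$. By (4), $\rho_\kappa(u)\le\epsilon$ then forces
$$\frac{\delta^2}{\kappa^2\sigma(1)^2}\ge\ln\frac1{4\epsilon}\ge\frac12\ln\frac1\epsilon.\qquad∎$$

At fixed $\epsilon$, we obtain the following comparison. The second row needs no restriction on breakpoints (Remark 1 in the Appendix).

| Nominal formula | Order | Loss |
|---|---|---|
| Margin $\sqrt{2T/\epsilon}$ of [1], with $\mu=0$ | $1$ | $\Theta(\sqrt T)$ |
| Best time-varying margin | $1$ | $\Theta(\sqrt{\ln T})$ |
| Best formula in Corollary 1 | $s$ | $\Theta(\sqrt{(\ln T)/s})$ |
| $\psi_d$ with $d=\lceil\log_2T\rceil$ | $O(\ln T)$ | $O(1)$ |

In particular, bounded loss at fixed risk with at most $\sqrt T$ breakpoints requires order $\Omega(\ln T/\ln\ln T)$, and order $O(\ln T)$ suffices.

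We set the exponential rate $\mu$ of [1] to zero because the Itô correction in that paper omits a factor $e^{\mu t}$. For (3) and $\mu=1$, the printed margin is $\sqrt{2T/\epsilon}\,e^{-t/2}$. It permits a violation probability at time $T$ that tends to $1/2$. None of our proofs relies on that bound.

### B. Scenario II: Polynomially Small Risk

Let $\epsilon=T^{-\omega}$ with $\omega>0$, and consider
$$\Box_{[1,T]}\big(x+u<-\delta\sigma(t)\big),\qquad \delta^2=2e^{3/j}\ln(jT/\epsilon),\quad j=\lceil\ln T\rceil.$$
This formula is sound by Proposition 1(c). Every rejected input satisfies
$$\rho_\kappa(u)\ge Q(\delta/\kappa)=T^{-(1+\omega)/\kappa^2+o(1)}.$$
Hence the exponent in Theorem 1(b) is exact, and this margin has loss $\sqrt{1+1/\omega}+o(1)$. For example, at $\epsilon=1/T$ its loss tends to $\sqrt2$. No sound formula of order $o(\ln T/\ln\ln T)$ with $T^{o(1)}$ breakpoints does asymptotically better.

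## VII. Conclusions

We determined, within constant factors, how the loss of a nominal MTL formula decreases with its order on a scalar test system, in the range of Corollary 1. The construction extends to switched linear systems satisfying Assumption 1.

The constants in the lower bound are not optimized, so it is an asymptotic statement. The formula $\psi_d$ contains disjunctions and does not lead to the linear or quadratic programs of [1]. The lower bound does not cover feedback, auxiliary decision variables, or nested formulas with unrestricted time dependence. A factor $\ln\ln T$ remains in the order needed for bounded loss.

## Appendix

### Proof of Proposition 2

Let $c_1,\dots,c_{2s}$ list the interval endpoints of $\psi$, padded with zeros. Define
$$G_k=\Big\{\sum_iz_ic_i:\ z_i\in\mathbb Z,\ \sum_i|z_i|\le k\Big\},\qquad \Gamma_k=G_k+[0,2],\qquad H=G_{4s}+[-2,2].$$
Then $|G_k|\le(2k+1)^{2s}$ and $\Gamma_{2s}-\Gamma_{2s}\subseteq H$. Put $\Lambda=(16s)^2$ and $R=2s+2$.

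**Step 1: A free window and free scales.** The set $Z+G_{4s}$ contains $0$ and $T$ and has at most $|Z|\Lambda^s$ elements. It therefore misses an open subinterval of $[0,T]$ of length
$$L=\frac{T}{|Z|\Lambda^s}\ge\Lambda^{17s}.$$
Hence there is an integer $t_0$ such that $W=[t_0,t_0+L/2]$ lies in $[1,T-1]$ and misses $Z+H$.

Call an integer $i\ge0$ *occupied* if $G_{4s}$ meets $[\Lambda^i,\Lambda^{i+1})$. Fewer than $8s$ integers are occupied. Otherwise $4s$ of them have the same parity, which gives positive $g_1,\dots,g_{4s}\in G_{4s}$ with $g_{i+1}>\Lambda g_i$. The sums $\sum_ik_ig_i$ with integers $0\le k_i<\Lambda$ are then distinct and lie in $G_{16s^2\Lambda}$. This would give $\Lambda^{4s}\le(32s^2\Lambda+1)^{2s}$, which is false.

The unoccupied integers in $[0,\lfloor\log_\Lambda L\rfloor)$ form $d\le8s$ maximal runs. List them from largest to smallest as $[i_j,i_j+\lambda_j)$, $1\le j\le d$. Set
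$$D_j=8\Lambda^{i_j},\qquad n_j=\Lambda^{\lambda_j}/16.$$
These are integers, and

$$n_j\ge4R,\qquad n_1D_1\le L/2,\qquad n_{j+1}D_{j+1}\le D_j/2. \tag{8}$$

Every $g\in H$ has $|g|<\Lambda^{i_j}+2$ or $|g|\ge\Lambda^{i_j+\lambda_j}-2$. Thus

$$|g|\notin[D_j/2,\ n_jD_j]\qquad(g\in H,\ 1\le j\le d). \tag{9}$$

**Step 2: Two trees.** We build ordered trees $\mathcal T_-$ and $\mathcal T_+$ with levels $0,\dots,d$. The root has *rank* $R$. A vertex with $l_1$ siblings on its left and $l_2$ on its right has rank $\min(l_1,l_2,R)$. A vertex of rank $r$ at level $j-1<d$ has $2r+1$ children, with one exception: in $\mathcal T_+$, it has $n_j$ children if $r=R$.

Number children from zero. Identify the leaf reached through children $k_1,\dots,k_d$ with the time $t_0+\sum_jk_jD_j$. By (8) and telescoping, these times lie in $W$. For the same reason, two leaves whose paths first differ at level $j$ are ordered as in the tree, and their distance lies in $[D_j/2,n_jD_j]$. Let $P_\pm$ be the leaf sets.

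In $\mathcal T_-$, a child at displacement $z$ from the middle child has rank $|z|$ less than its parent. The leaves thus correspond to the vectors $z\in\mathbb Z^d$ with $\|z\|_1\le R$, and
$$|P_-|\le2^R\binom{d+R}{d}\le2^{d+2R}\le2^{16s}.$$
In $\mathcal T_+$, a vertex of rank $R$ at level $j-1$ has $n_j-2R\ge\Lambda^{\lambda_j-1}$ children of rank $R$. Since $\sum_j\lambda_j\ge\log_\Lambda L-1-8s$,
$$|P_+|\ge L\Lambda^{-17s}=\frac{T}{|Z|(16s)^{36s}}.$$

The *anchors* of a tree are its leaves together with the points of $Z$. From now on, unprimed objects belong to either one of the trees, and primed objects to the other. Call two pairs of anchors $(p,p_1)$ and $(p',p_1')$ *alike* if both of the following hold:

- every entry in $Z$ equals the corresponding entry of the other pair;
- if all entries are leaves, then either $p=p_1$ and $p'=p_1'$, or the two pairs first separate at the same level and in the same direction.

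For alike pairs and $\gamma,\gamma_1\in\Gamma_{2s}$,

$$\operatorname{sign}\big((p_1+\gamma_1)-(p+\gamma)\big)=\operatorname{sign}\big((p_1'+\gamma_1)-(p'+\gamma)\big). \tag{10}$$

For distinct leaves this follows from (9). For a leaf and a point of $Z$, it holds because the interval $W$ misses $Z+H$. In the remaining cases the two differences are equal.

**Step 3: Matching anchors.** For an integer $0\le q\le R$, the *$q$-label* of a non-root vertex is $(\min(l_1,q),\min(l_2,q))$. Write $w\sim_qw'$ if the paths from the roots to $w$ and $w'$ carry the same sequence of $q$-labels. A point of $Z$ is related only to itself. The relation $\sim_q$ implies $\sim_{q-1}$.

Suppose that $w\sim_qw'$ are not leaves. Their ranks are either equal and less than $q$, or both at least $q$. In the first case, their children carry identical lists of pairwise distinct $q$-labels. In the second case, both lists read
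$$(0,q),\dots,(q-1,q),\ \underbrace{(q,q),\dots,(q,q)}_{\text{at least once}},\ (q,q-1),\dots,(q,0).$$
For $q\ge1$, the middle entries and their two neighbors all have the same $(q-1)$-label. This description gives two facts.

- **(F1)** If $w\sim_qw'$, every leaf below $w$ is $\sim_q$ to a leaf below $w'$.
- **(F2)** Let $w\sim_qw'$ with $q\ge1$. Read the $(q-1)$-labels of their siblings outward on a given side. The two sequences agree after consecutive repetitions are deleted.

*Claim.* Let $2\le q\le R$, and let $p\sim_qp'$ be anchors. For every anchor $p_1$ there is an anchor $p_1'\sim_{q-1}p_1$ such that:

1. $(p,p_1)$ and $(p',p_1')$ are alike;
2. for every anchor $p_2'$ there is an anchor $p_2\sim_{q-2}p_2'$ for which $(p,p_2)$ and $(p_1,p_2)$ are alike to their primed counterparts.

We first prove this for leaves. If $p_1=p$, take $p_1'=p'$. Otherwise the paths to $p$ and $p_1$ separate at siblings $w,w_1$. Let $w'$ be the vertex at that level on the path to $p'$. Among the siblings of $w'$ on the corresponding side, let $w_1'$ be the *nearest* one with the $(q-1)$-label of $w_1$. It exists by (F2). By (F2) and this choice, every $(q-1)$-label strictly between $w'$ and $w_1'$ also occurs strictly between $w$ and $w_1$. Use (F1) to extend $w_1'$ to a leaf $p_1'\sim_{q-1}p_1$. This gives item 1.

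If $p_2'$ is $p'$ or $p_1'$, take $p$ or $p_1$, respectively. Otherwise, let $w_2'$ be the first vertex on the path to $p_2'$ that lies on neither of the paths to $p'$ and $p_1'$. One or two of its siblings lie on those paths.

- If $w_2'$ is between $w'$ and $w_1'$, choose $w_2$ strictly between $w$ and $w_1$ with the same $(q-1)$-label.
- Otherwise, those siblings are all on one side of $w_2'$. Apply (F2), with $q-1$ in place of $q$, to the nearest of them and its unprimed counterpart. This gives $w_2\sim_{q-2}w_2'$ on the corresponding side.

In both cases, $w_2$ leaves the unprimed paths at the same levels and in the same directions as $w_2'$ leaves the primed paths. Extending it by (F1) gives item 2.

To include $Z$, answer each point of $Z$ by itself. To answer leaves when $p\in Z$, run the argument with any $\sim_q$-related pair of leaves in place of $p,p'$; such a pair exists by (F1). When $p_1\in Z$, run it with any leaf in place of $p_1$. This proves the claim.

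**Step 4: Moving witnesses to anchors.** Let $\mathcal A$ be the anchor set of either tree, and let $E_h=\mathcal A+G_h+[0,1]$. Every subformula of temporal depth at most $h$ is constant on each component of $\mathbb R\setminus E_h$.

This is clear for predicates and is preserved by Boolean operations. For an operator $\mathcal U_{[a,b]}$, take $t,\tilde t$ in one component of $\mathbb R\setminus E_h$. For each $r\in\{0,a,b\}$, the points $t+r$ and $\tilde t+r$ lie in one component of $\mathbb R\setminus E_{h-1}$. So some increasing bijection of $\mathbb R$ fixes $E_{h-1}$ pointwise and carries $(t,t+a,t+b)$ to $(\tilde t,\tilde t+a,\tilde t+b)$. By induction it preserves the truth values of both operands, which proves the assertion.

We use the following consequence.

- **(F3)** For $t_1\le t_2$, there is $t_3\in[t_1,t_2]$ at which all subformulas of depth at most $h$ have the same values as at $t_2$, and such that $t_3=t_1$ or $t_3\in\mathcal A+\Gamma_h$.

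Indeed, take $t_3=t_2$ if $t_2\in E_h$, and $t_3=t_1$ if $[t_1,t_2]$ misses $E_h$. Otherwise take a point slightly to the right of the last point of $E_h\cap[t_1,t_2]$.

**Step 5: Induction on the formula.** We prove the following for $0\le h\le s$.

> Let $\phi$ be a subformula of depth at most $h$, let $p\sim_{2h+2}p'$, and let $\gamma\in\Gamma_{2s-h}$. Then $\phi$ holds at $t=p+\gamma$ on one train if and only if it holds at $t'=p'+\gamma$ on the other.

Let $\phi$ be a predicate. If $t=p_1+\theta$ for a leaf $p_1$ and $\theta\in[0,1)$, then item 1 and (10) give $t'=p_1'+\theta$ for a leaf $p_1'$. The converse holds by symmetry. By (10), $t$ and $t'$ also compare in the same way with every point of $Z$. The two signal values are therefore equal, and so are the two predicate values. Boolean operations are immediate.

Suppose that $\phi=\phi_1\mathcal U_{[a,b]}\phi_2$ holds at $t$. By (F3), its witness can be moved left to a time
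$$t_1=p_1+\gamma_1\in[t+a,t+b],\qquad\gamma_1\in\Gamma_{2s-h+1}.$$
Here we used $\gamma+a\in\Gamma_{2s-h+1}$ and $\Gamma_{h-1}\subseteq\Gamma_{2s-h+1}$. Take $p_1'$ from the claim with $q=2h+2$, and put $t_1'=p_1'+\gamma_1$. By (10), $t_1'\in[t'+a,t'+b]$. By induction, $\phi_2$ holds at $t_1'$.

If $\phi_1$ failed in $[t',t_1')$, then by (F3) it would fail there at a time $p_2'+\gamma_2$ with $\gamma_2\in\Gamma_{2s-h+1}$. Item 2 and (10) would give $p_2\sim_{2h}p_2'$ with $p_2+\gamma_2\in[t,t_1)$. By induction, $\phi_1$ would fail at that time, which is a contradiction. Thus $\phi$ holds at $t'$. The converse is symmetric.

Taking $\phi=\psi$, $h=s$, $p=p'=0\in Z$ and $\gamma=0$ completes the proof. ∎

### Proof of Theorem 1

Let $K=T/(5N(16s)^{36s})$, and let $j$ be an integer with $1\le j\le K$. Define $y>0$ by

$$\lfloor K/j\rfloor\,Q\big(y/\sigma(j)\big)=3\epsilon. \tag{11}$$

Let $u_P$ equal $-y$ on $[p,p+1)$ for $p\in P$, and $-Ty$ elsewhere on $[0,T]$. The extended nominal signal takes at most three values. Proposition 2 therefore applies with $|Z|\le3N+2\le5N$. It gives sets with $|P_-|\le2^{16s}$ and $|P_+|\ge K$.

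Sample $x$ at every $j$-th point of $P_+$. There are at least $\lfloor K/j\rfloor$ samples, each with conditional variance at least $\sigma(j)^2$ given the earlier ones. Proposition 1(a) and (11) show that $\rho_1(u_{P_+})>\epsilon$. Since $\psi$ is sound, it rejects $u_{P_+}$. Hence it also rejects $u_{P_-}$.

Put $\xi=e^{-3/j}y^2/(2\kappa^2)$. Apply Proposition 1(c) to each unit interval in $[1,T]$, using $\sigma(\cdot)\le1$. Whenever $\xi\ge1$, this gives

$$\rho_\kappa(u_{P_-})\le j\big(2^{16s}e^{-\xi}+Te^{-T^2\xi}\big)\le j\,2^{17s}e^{-\xi}. \tag{12}$$

(a) Take $j=1$. For sufficiently small $c$, the hypotheses force $T$ to be large and $K\ge T^{1/4}$. By (4) and (11),
$$e^{-y^2/\sigma(1)^2}\le\frac{12\epsilon}{\lfloor K\rfloor}\le\epsilon\,T^{-1/8},$$
so $y^2\ge\frac1{10}\ln(T/\epsilon)$. Choose $\kappa$ so that $\xi=17s+\ln(1/\epsilon)$. Then (12) is at most $\epsilon$, and
$$\kappa^2\ge\frac{\ln(T/\epsilon)}{20e^3\,(17s+\ln(1/\epsilon))}.$$
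If $\kappa\ge1$, Definition 2 gives $\kappa(\psi)\ge\kappa$. If $\kappa<1$, the same inequality is trivial.

(b) Take $j=\lceil\ln T\rceil$. Then $K/j=T^{1-o(1)}$, $j2^{17s}=T^{o(1)}$ and $\sigma(j)\to1$. Equation (11) gives $y^2=(2+2\omega+o(1))\ln T$. Substitution in (12) yields the stated bound. For large $T$, that bound is below $\epsilon$ whenever $(1+\omega)/\kappa^2>\omega$. ∎

**Remark 1.** A sound formula $\Box_{[1,T]}(x+u<-\Delta(t))$, with any function $\Delta$, rejects the input with all $T-1$ pulses, where $y$ is given by (11) with $K=T-1$. Since it tests each time separately, it also rejects an input with a single pulse. The conclusions of Theorem 1 with $s=1$ therefore hold for every margin.

**Remark 2.** The input term in the predicate of (3) is not essential when the breakpoints can be chosen independently of $(x,u)$. For such formulas, the proof also applies to $dx=(-x+u)dt+\sqrt2\,dw$ with $\varphi=\Box_{[1,T]}(x<0)$ and $x(0)=-Ty$. Use triangular nominal pulses that rise from $-Ty$ to $-y$, take $u=\dot x^*+x^*$, and sample at the peaks.

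### Proof of Theorem 2

Each level of (7) adds three intervals, two levels of nesting and $O(d^4)$ distinct subformulas per constraint. The disjunctions for different $g$ are nested and can share subformulas. The only breakpoints are $\tau_1,\dots,\tau_m,T$.

**Soundness.** Suppose that $u$ is accepted, and fix a constraint. Divide $[0,(2k)^d]\supseteq[0,T]$ recursively into $2k=2^\beta$ equal closed blocks, down to unit cells. The *value* $V$ of a block of length $(2k)^j$ is the largest $g\in\mathcal G$ for which $\vartheta_{j,g}$ holds at its left endpoint. The root has value less than $1$.

Let $V_1\ge V_2$ be the two largest values among the children of a block. By Proposition 3(b), the value $V$ of the block is at least every $g\in\mathcal G$ with $g\le V_1+V_2$. Descending from the root, we find that all these sums, and hence all values, are less than $1$. The spacing of $\mathcal G$ then gives $V_1+V_2\le2^{1/d}V$. By the binomial theorem,
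$$\sum_{\text{children}}V_{\rm child}^\beta\le V_1^\beta+(2^\beta-1)V_2^\beta\le(V_1+V_2)^\beta\le2^{\beta/d}V^\beta.$$
Iterating over the $d$ levels gives $\sum_{\rm cells}V^\beta\le2^\beta$.

On a cell of value $V<1$, we have $v(t)\le\max(2V,2^{-d})$. There are $2^{\beta d}$ cells, so
$$\sum_{\rm cells}\sup v^\beta\le4^\beta+1\le5^\beta.$$
By Proposition 1(b) and (6), the constraint is violated in a given cell with probability at most $(\epsilon/m)5^{-\beta}\sup v^\beta$. Summing over cells and constraints gives $\rho_1(u)\le\epsilon$.

**Loss.** Proposition 3(a) gives the following by induction on $j$. If $\vartheta_{j,g}$ holds at $t$, then $[t,t+(2k)^j]$ contains unit intervals with disjoint interiors, and one point in each, whose weights sum to at least $g$.

Suppose that $u$ is rejected. Then $\vartheta_{d,1}$ holds at $0$ for some constraint. Keep the odd-numbered or the even-numbered intervals, whichever have the larger total weight, and discard points of weight zero. We obtain times $t_i\in[\tau,T]$, at mutual distances at least $1$, with $\sum_iv(t_i)\ge1/2$. By (6),

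$$\sum_i\exp\Big(-\frac{y_+(t_i)^2}{\beta\bar\sigma^2}\Big)\ge\frac{\epsilon}{20m}. \tag{13}$$

Let $\lambda=9+\log_2m$. Suppose that $\rho_\kappa(u)\le\epsilon$ for some $\kappa$ with $\kappa^2\ge\lambda\beta\bar\sigma^2/\underline\sigma^2$. By Assumption 1, each variable $\kappa a^\top e(t_i)$ has conditional variance at least $\kappa^2\underline\sigma^2$ given the earlier ones. Proposition 1(a) and (4) show that every $y(t_i)$ is positive and
$$\sum_i\exp\Big(-\frac{y(t_i)^2}{\kappa^2\underline\sigma^2}\Big)\le8\epsilon\le\frac12.$$
Each term of (13) is at most the $\lambda$-th power of the corresponding term here. The left side of (13) is therefore at most
$$(8\epsilon)^\lambda\le8\epsilon\,2^{1-\lambda}=\frac{\epsilon}{32m},$$
which is a contradiction. Finally, Proposition 1(b) forces $\bar\sigma\ge\underline\sigma$, so the claimed bound on the loss is at least $1$. ∎
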